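# Does the Adversary Need to See the Arms? Attacking Linear Stochastic Bandits without Their Context Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable reward poisoning attacks on linear stochastic bandits are computed from the arms' context vectors, which a learner rarely publishes. We ask whether the adversary needs them. Consider an attack that reports reward zero for every non-target arm and adds one bonus to the target's first reward. We prove that it is universal against LinUCB and linear Thompson sampling, provided that the target has positive mean and is pulled once. Whenever any fully informed attack succeeds at sublinear cost, this one succeeds at polylogarithmic cost. The forged rewards generally fit no linear model, and the learner's own regression solves the adversary's feasibility problem. The proof rests on a new mistake bound for ridge regression. We also identify what secrecy does provide. Obtaining the first pull can take time exponential in the dimension, and a learner that tests its rewards for linearity can defeat every uninformed adversary.

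## 1 Introduction

In a linear stochastic bandit, each arm has a context vector, and a shared parameter maps these vectors to expected rewards. A poisoning adversary alters the rewards so that the learner keeps pulling a target arm. Without contexts, it suffices to push down the other arms (Jun et al., 2018; Liu and Shroff, 2019). With contexts, pushing one arm down may lift a second arm or drag down the target.

Wang, Xu and Wang (2022) studied this coupling. They describe attackability by a convex program, which seeks a false parameter that makes the target optimal and preserves its mean. Their two-stage attack imitates such a parameter and costs $\tilde O(T^{3/4})$ against LinUCB. It does not need the true parameter, but both stages need every context vector.

In a recommender system, these vectors are the platform's internal representation of its items. An outsider may see which item was shown without learning its embedding. Is the learner safer if the vectors are secret? To our knowledge this question has not been studied. Our contributions are as follows.

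- **A universal attack that uses no geometry.** After one pull of a target with positive mean, a fixed attack succeeds against LinUCB and Thompson sampling exactly when some sublinear-cost attack does (Theorem 1). Its constant may be very large in general. The constant is polynomial under a margin condition that covers unit-norm arms, symmetric arm sets and models with an intercept (Corollary 1).
- **Any suppression works after a short exposure.** Once an attackable target has been pulled logarithmically often, it suffices to report any bounded values a fixed amount below its mean for the other arms (Theorem 2). In the original model with known vectors, this lowers the $\tilde O(T^{3/4})$ cost against LinUCB to polylogarithmic, with polynomial constants (Corollary 2).
- **The value of secrecy.** Both algorithms can eventually be attacked without any free pull (Theorem 3), but the wait can be $e^{\Omega(d)}$ rounds even with an unlimited budget (Theorem 4). A learner that checks linearity can remain safe (Proposition 1).

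## 2 Preliminaries

**Linear stochastic bandit.** The arm set $\mathcal A$ consists of $k$ distinct vectors of norm at most 1 that span $\mathbb R^d$. In round $t\le T$ the learner pulls $x_t\in\mathcal A$. The reward is $r_t=x_t^\top\theta^*+\eta_t$, where $\|\theta^*\|\le1$ and $\eta_t$ is conditionally $R$-sub-Gaussian. The target is $\tilde x\ne0$, its mean is $\mu=\tilde x^\top\theta^*$, and $\mathcal X=\mathcal A\setminus\{\tilde x\}$.

**Regression-based learners.** The learner receives $\tilde r_t$ in place of $r_t$. For a fixed $\lambda\ge1$, let
$$A_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=A_t^{-1}\sum_{s<t}x_s\tilde r_s .$$
Round $t$ is *$\alpha$-greedy* if $x_t$ maximizes $x^\top\theta'_t$ over $\mathcal A$ for some $\theta_t'$ with $\|\theta'_t-\hat\theta_t\|_{A_t}\le\alpha$. This covers three standard learners.

- The greedy algorithm has $\alpha=0$.
- LinUCB maximizes $U_t(x)=x^\top\hat\theta_t+\alpha_t\|x\|_{A_t^{-1}}$, with $0<\alpha_t\le\alpha$. Take $\theta'_t=\hat\theta_t+\alpha_tA_t^{-1}x_t/\|x_t\|_{A_t^{-1}}$, or $\hat\theta_t$ if $x_t=0$. Then $x^\top\theta'_t\le U_t(x)\le U_t(x_t)=x_t^\top\theta_t'$.
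- Linear Thompson sampling (LinTS) draws $\theta'_t\sim\mathcal N(\hat\theta_t,\nu_t^2A_t^{-1})$, with $0<\nu_t\le\nu$. Take $\alpha=\nu(\sqrt d+\sqrt{2\log(T/\delta)})$ and add $\delta$ to the failure probabilities below.

The usual tunings give $\alpha^2=O(\log T)$ for LinUCB and $O(\log^2T)$ for LinTS. A learner may begin with an initialization of fixed length, such as pulling each arm once.

**Threat model.** The attack cost is $C(T)=\sum_t|\tilde r_t-r_t|$, and $N(T)$ counts the non-target pulls. As in Wang et al. (2022), a single corruption may be large. A *blind* adversary sees the label of the pulled arm and its reward. It knows the target's label, but no context vector.

The program of Wang et al. has a positive value $\epsilon^*$, the *attackability index*, when some $\tilde\theta$ in the unit ball and some $\epsilon>0$ satisfy
$$\tilde x^\top\tilde\theta=\mu,\qquad x^\top\tilde\theta\le\mu-\epsilon\quad\text{for all }x\in\mathcal X. \tag{1}$$
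When we assume (1) alone, $\tilde\theta$ may have any norm.

**Standard facts.** An arm pulled $n$ times has $\|x\|_{A_t^{-1}}^2\le1/n$. We use two bounds of Abbasi-Yadkori et al. (2011). First, any $n$ pulls satisfy the elliptical bound $\sum_{t\le n}\|x_t\|^2_{A_t^{-1}}\le2d\log(1+n)$. Second, with probability $1-\delta$, for all $t\le T$,
$$\sqrt\lambda+\Big\|\sum_{s<t}x_s\eta_s\Big\|_{A_t^{-1}}\le\gamma_T:=\sqrt\lambda+R\sqrt{d\log(1+T)+2\log(1/\delta)}. \tag{2}$$
The conditional mean of $e^{|\eta_t|/R}$ is at most $e^2$. By Ville's inequality, with probability $1-\delta$, for all $T$,
$$\sum_{t\le T:\,x_t\ne\tilde x}|r_t|\le(1+2R)N(T)+R\log(1/\delta). \tag{3}$$

## 3 The Attackability of a Regression-Based Learner by a Blind Adversary

Our attack only needs to recognize the target.

> **Algorithm 1: Erase and Boost.**
> 1. Whenever $x_t\ne\tilde x$, report $\tilde r_t=0$.
> 2. In the first round $\tau$ with $x_\tau=\tilde x$, report $r_\tau+P$. The bonus $P$ may depend on $\tau$.
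> 3. Leave all later rewards of the target unchanged.

**Example 1 (Erasing alone fails).** Let $\mathcal A=\{e_1,e_2,\tilde x=(0.6,0.6)\}$ and $\theta^*=e_1$, without noise. The parameter $\tilde\theta=(0.5,0.5)$ satisfies (1). Suppose LinUCB pulls each arm once and then uses $\alpha_t\ge8$, and let $P=0$.

While the target has been pulled only once, $\|\hat\theta_t\|_{A_t}\le0.6$. Put $w=\max_i\|e_i\|_{A_t^{-1}}$. The off-diagonal entry of $A_t^{-1}$ is negative, so $\|\tilde x\|_{A_t^{-1}}\le0.85w$. Since $0.85(\alpha_t+0.6)<\alpha_t-0.6$, the target is never pulled again.

A large enough bonus reverses the outcome, although the reported means $(0,0,0.6)$ fit no linear model.

**Theorem 1 (Universality).** Let $\mu>0$, and let all rounds after the initialization be $\alpha$-greedy.

(i) Suppose $\tilde x\notin\operatorname{conv}(\mathcal X\cup\{0\})$. There is a constant $K=K(\mathcal A,\tilde x,\mu)$ with the following property. Let $t_0$ be the larger of $\tau$ and the length of the initialization, and let $W=\lambda+t_0+\alpha^2$. If $P\ge KW+2R^2\log(1/\delta)/\mu$, then with probability $1-2\delta$, Algorithm 1 achieves
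$$N(T)\le KW,\qquad C(T)\le P+(1+2R)KW+R\log(1/\delta).$$

(ii) Suppose $\tilde x\in\operatorname{conv}(\mathcal X\cup\{0\})$. Against any adversary, with probability $1-\delta$, LinUCB and LinTS pull the target only $O(C(T)+\alpha^2+\gamma_T^2)$ times after the initialization.

For $\mu>0$, the condition in (i) is equivalent to (1), by separation. It therefore holds whenever $\epsilon^*>0$. The norm constraint plays no role for these learners when $\lambda$ is fixed.

The adversary need not know $K$, since a larger bonus does not weaken the bound on $N(T)$. Against LinUCB, $P=(\tau+\log T)\log\log T$ works for all large $T$.

### 3.1 Two lemmas on regression

Fix a set $\mathcal X$ of at most $k$ vectors of norm at most 1, an affine subspace $H$, and $Y\ge0$. For a sequence $(x_s,y_s)_{s\le N}$ with $x_s\in\mathcal X$ and $|y_s|\le Y$, define
$$L_s(z)=\lambda\|z\|^2+\sum_{i<s}(x_i^\top z-y_i)^2,\qquad u_s=\arg\min_{z\in H}L_s(z),\qquad M_s=\lambda I+\sum_{i<s}x_ix_i^\top .$$

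**Lemma 1.** There is a constant $B=B(\mathcal X,H,Y)$ such that $\|u_s\|\le B$ for every such sequence.

*Proof.* Write $z=z_0+Uv$, where the columns of $U$ are an orthonormal basis of the directions of $H$ and $U^\top z_0=0$. Then $v$ solves a weighted least-squares problem of full column rank. Its rows are the $U^\top x_i$ and the coordinate vectors. Such a solution lies in the convex hull of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle, 1990). Only finitely many matrices occur, and their right-hand sides are bounded. ∎

The next lemma is the main technical result. Think of a step as a *mistake*: the top arm appears to reach a level $\ell$, and it receives a label below $\ell$.

**Lemma 2 (Mistake bound).** Let $\epsilon,\Delta>0$, and let $z^*\in H$ satisfy $x^\top z^*\le\ell-\epsilon$ for all $x\in\mathcal X$. Suppose that for each $s_0<s\le N$ we have $y_s\le\ell-\Delta$, and some $z_s'\in\mathbb R^d$ satisfies
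$$\|z'_s-u_s\|_{M_s}\le\beta,\qquad x_s^\top z'_s=\max_{x\in\mathcal X}x^\top z'_s\ge\ell. \tag{4}$$

(a) Then $N\le K_0(\lambda+s_0+\beta^2)$, where $K_0$ depends only on $\mathcal X,H,Y,z^*,\ell,\epsilon,\Delta$.

(b) If also $y_s=\ell-\Delta$ and $|x_s^\top z^*-y_s|\le\Delta-\epsilon$ for all $s>s_0$, then
$$N\le s_0+\frac{2(\lambda+s_0)(\|z^*\|+Y)^2}{\Delta\epsilon}+\frac{2d(2\beta+\Delta)^2\log(1+N)}{\epsilon^2}.$$

Part (b) is a perceptron argument, which works because $z^*$ predicts the labels better than the learner does. In part (a), $z^*$ may predict them far worse. For example, take $H=\{z:z_1=12\}$, arms $(5,-10)/12$ and $(2,-1)/12$, level $\ell=1$ and labels $0$. Every admissible $z^*$ gives the first arm a value below $-5$. We therefore use a moving comparator that stays close to the learner.

*Proof.* For $z\in H$, let $V_s(z)=L_s(z)-L_s(u_s)=\|z-u_s\|_{M_s}^2$. Put $e_s=x_s^\top u_s-y_s$ and $w_s=\|x_s\|_{M_s^{-1}}\le1$. We have
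$$L_{s+1}(u_{s+1})-L_s(u_s)\ge\min_{z\in\mathbb R^d}\big\{\|z-u_s\|^2_{M_s}+(x_s^\top z-y_s)^2\big\}=\frac{e_s^2}{1+w_s^2}.$$
Hence, for every $z\in H$,
$$V_{s+1}(z)-V_s(z)\le(x_s^\top z-y_s)^2-\frac{e_s^2}{1+w_s^2}. \tag{5}$$

**Part (a): choice of scales.** We may assume $\epsilon,\Delta\le1$. Enlarge the constant of Lemma 1 so that $B\ge\max\{1,Y,\|z^*\|,|\ell|+\epsilon\}$. Define
$$c=\frac{\Delta\epsilon^2}{256B^2},\quad \Gamma=3\exp\Big(\frac{84kB^3}{c\Delta^2}\Big),\quad \rho=\frac N\Gamma,\quad m=\frac{8B\rho}{\Delta^2},\quad g_s=\frac{\epsilon^2\rho}{128B^2s}.$$
The number $g_N$ does not depend on $N$. Suppose that $N>K_0(\lambda+s_0+\beta^2)$. For a large enough $K_0$, this implies
$$\rho\ge\lambda+s_0,\qquad \zeta:=\frac\beta{\sqrt m}\le\Delta g_N,\qquad \frac{4B^2}m\le\frac{\Delta g_N}2. \tag{6}$$
We derive a contradiction from the steps $\rho<s\le N$.

**The potential.** Call an arm *heavy* at step $s$ if it has already occurred at least $m$ times. On $Z=\{z\in H:\|z\|\le B\}$, define
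$$h_s(z)=\max\Big\{\ell-\epsilon,\ \max_{x\text{ heavy}}x^\top z\Big\},\qquad \Psi_s=\min_{z\in Z}\Big\{h_s(z)+\frac{V_s(z)}\rho\Big\}.$$
Let $z_s$ attain the minimum. Since $|h_s|\le B$ on $Z$ and $u_s\in Z$,
$$|\Psi_s|\le B,\qquad V_s(z_s)\le2B\rho. \tag{7}$$

Let $p_s=\max\{\ell,h_s(u_s)\}$. Then $h_s(z^*)\le p_s-\epsilon$, and $V_s(z^*)\le4B^2(\lambda+s)\le8B^2s$. Evaluate the objective at $u_s+\kappa(z^*-u_s)$, where $\kappa=\epsilon\rho/(16B^2s)\le1$. Convexity of $h_s$ gives
$$\Psi_s\le p_s-\kappa\epsilon+\frac{8B^2s\kappa^2}\rho=p_s-4g_s. \tag{8}$$

**Steps with a heavy arm.** Suppose $x_s$ is heavy, so that $h_{s+1}=h_s$. Every heavy $x$ has $\|x\|_{M_s^{-1}}^2\le1/m$, and thus $|x^\top(z_s'-u_s)|\le\zeta$. By (4),
$$x_s^\top u_s\ge p_s-2\zeta,\qquad \Delta/2\le\Delta-\zeta\le e_s\le2B.$$
Let $q=x_s^\top(z_s-u_s)$. Since $x_s^\top z_s\le h_s(z_s)\le\Psi_s$, inequalities (6) and (8) give
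$$q\le-4g_s+2\zeta\le-2g_s.$$
By (7), $|q|\le\sqrt{2B\rho/m}=\Delta/2\le e_s$. In other words, the prediction of $z_s$ lies between the label and the prediction of $u_s$. Now (5) and (6) yield
$$V_{s+1}(z_s)-V_s(z_s)\le2e_sq+q^2+e_s^2w_s^2\le e_sq+\frac{4B^2}m\le-\frac{\Delta g_s}2.$$
Dividing by $\rho$, we obtain $\Psi_{s+1}\le\Psi_s-c/s$.

**All other steps.** There are at most $k\lceil m\rceil\le2km$ of these. By (5), each has $V_{s+1}(z_s)-V_s(z_s)\le4B^2$. The function $h_s$ changes at most $k$ times, each time by at most $2B$ on $Z$.

Summing the changes of $\Psi_s$ and using (7), we get
$$c\sum_{\rho<s\le N}\frac1s\le2B+2kB+2km\,\frac{4B^2+c}\rho\le\frac{84kB^3}{\Delta^2}.$$
The left side is at least $c\log(\Gamma/2)$, which exceeds the right side by the choice of $\Gamma$. This proves (a), with $\log K_0=O(kB^5/(\Delta^3\epsilon^2))$.

**Part (b).** By (4), $e_s\ge\Delta-\beta w_s$. Hence $e_s^2/(1+w_s^2)\ge\Delta^2-\Delta(2\beta+\Delta)w_s$. Also $(x_s^\top z^*-y_s)^2\le\Delta^2-\Delta\epsilon$. Sum (5) at $z^*$ over the $n=N-s_0$ steps after $s_0$, and apply the elliptical bound:
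$$n\Delta\epsilon\le(\lambda+s_0)(\|z^*\|+Y)^2+\Delta(2\beta+\Delta)\sqrt{2dn\log(1+N)}.$$
The claim follows because $n\le a+b\sqrt n$ implies $n\le2a+b^2$. ∎

### 3.2 Proof of Theorem 1

Let $n_t$ count the target pulls before round $t$, and put $M_t=A_t-n_t\tilde x\tilde x^\top$. Let $u_t$ minimize $\|z\|^2_{M_t}$ on $H=\{z:\tilde x^\top z=1\}$, with minimum value $Q_t$. These are the objects of Section 3.1 for the non-target pulls with labels zero.

On $H$ we have $\|z\|_{A_t}^2=n_t+\|z\|^2_{M_t}$. So $u_t$ also minimizes the $A_t$-norm on $H$, which gives
$$A_t^{-1}\tilde x=\frac{u_t}{n_t+Q_t}. \tag{9}$$
In particular, $u_t$ is $A_t$-orthogonal to the null space of $\tilde x$.

**Proof of sufficiency (i).** By separation, there are $z^*\in H$ and $\epsilon>0$ with $x^\top z^*\le1-\epsilon$ on $\mathcal X$. Let $N^*$ be the bound of Lemma 2(a) for
$$\ell=\Delta=1,\qquad Y=0,\qquad s_0=t_0,\qquad \beta=4\alpha/\mu.$$
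Then $N^*=O(W)$. Choose $K$ so that $N^*\le KW$ and the assumption on $P$ implies
$$P\ge\mu\|z^*\|^2(\lambda+N^*)+\frac{16\alpha^2+2R^2\log(1/\delta)}\mu. \tag{10}$$

For $t>\tau$, let $S_t$ be the sum of the target's reported rewards before round $t$. Apply Ville's inequality to the exponential supermartingale of the target's noise, with parameter $-\mu/R^2$. With probability at least $1-e^{-\mu P/(2R^2)}\ge1-\delta$,
$$S_t\ge(P+\mu n_t)/2\quad\text{for all }t>\tau.$$
All other reported rewards are zero. By (9), $\hat\theta_t=a_tu_t$, where $a_t=S_t/(n_t+Q_t)$.

Consider a round $t>t_0$ preceded by at most $N^*$ non-target pulls. Then $Q_t\le\|z^*\|^2(\lambda+N^*)$, so (10) gives
$$a_t\ge\mu/2,\qquad a_t^2(n_t+Q_t)=a_tS_t\ge\mu P/4\ge4\alpha^2.$$
Write $\theta_t'=a'u_t+\xi$ with $\tilde x^\top\xi=0$. By orthogonality,
$$(a'-a_t)^2(n_t+Q_t)+\|\xi\|_{M_t}^2\le\alpha^2.$$
It follows that $a'\ge a_t/2\ge\mu/4$. The vector $z'=\theta'_t/a'$ thus satisfies $\|z'-u_t\|_{M_t}\le\beta$. It ranks the arms as $\theta_t'$ does and gives the target the value 1. So if $x_t\ne\tilde x$, condition (4) holds.

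If there were $\lfloor N^*\rfloor+1$ non-target pulls, they would therefore contradict Lemma 2. The cost bound follows from (3).

**Proof of necessity (ii).** By (9) and Lemma 1, $|\tilde x^\top A_t^{-1}x|\le B/n_t$ for every arm $x$. On the event (2), we therefore have
$$\tilde x^\top\theta_t'\ge\mu-\frac{\alpha+\gamma_T}{\sqrt{n_t}}-\frac{B\,C(T)}{n_t}.$$
This is positive once $n_t>4(\alpha+\gamma_T)^2/\mu^2+2BC(T)/\mu$.

Suppose the target is pulled in such a round. It is a convex combination of $0$ and the other arms, and its value is positive and maximal. Hence some $x\in\mathcal X$ has $x^\top\theta'_t=\tilde x^\top\theta'_t$. For LinTS, this tie has probability zero.

For LinUCB, the tie gives $x^\top\theta_t'=U_t(x)$. Equality in Cauchy–Schwarz makes $x$ a multiple of $\tilde x$. Their equal positive values then force $x=\tilde x$, a contradiction. ∎

**Corollary 1 (Polynomial constants).** Suppose $\mu>0$, $\tilde x^\top z^*=1$, and $|x^\top z^*|\le1-\epsilon$ for all arms $x\ne\pm\tilde x$, where $0<\epsilon\le1$. Then the bounds of Theorem 1(i) hold with $KW$ replaced by
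$$N^*=O\Big(\frac{(\lambda+t_0)\|z^*\|^2}\epsilon+\frac{d(1+\alpha^2)\log T}{\mu^2\epsilon^2}\Big),$$
for every $P$ satisfying (10). The hidden constant is absolute.

*Proof.* Use Lemma 2(b) in the proof above. The arm $-\tilde x$, if present, has value $-1$ under $z'$, so it is not pulled after $t_0$. ∎

For unit-norm arms, as in the experiments of Wang et al., one can take $z^*=\tilde x$. If $\mathcal A=-\mathcal A$, every separating vector $z^*\in H$ qualifies. If some vector gives all arms the value 1, as with an intercept, move it a short way toward a separating vector.

## 4 Effective Attacks by Arbitrary Suppression

Algorithm 1 relies on zero being below the target's mean. When the target has already had some exposure, the sign of $\mu$ does not matter and no bonus is needed.

**Theorem 2.** Assume (1), and suppose the following.

- The target's rewards are unchanged.
- Every other pull is reported as $y_t$ plus conditionally $R$-sub-Gaussian noise, possibly zero. The value $y_t\in[-Y,Y]$ is chosen before that noise is drawn.
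- The first $t_0$ rounds contain $n_0$ target pulls and at most $s_0$ other pulls.
- All later rounds are $\alpha$-greedy, and their non-target pulls have $y_t\le\mu-\Delta$.

Let $W=s_0+(\alpha+\gamma_T)^2$. There is a constant $K$, depending only on the environment, $Y$ and $\Delta$, such that $n_0\ge KW$ implies $N(T)\le KW$ with probability $1-\delta$.

If $\|\tilde\theta\|\le1$, $\epsilon\le1$, $Y=2$ and $y_t=-2$ after $t_0$, then $N(T)\le N^*=c_1dW\log T/\epsilon^2$ whenever $n_0\ge c_2(N^*)^2/(W\|\tilde x\|^2)$. Here $c_1,c_2$ are absolute constants.

The proof is in Appendix A. A blind adversary can apply the theorem by subtracting 3 from every non-target reward. An adversary who knows which arms are strictly worse than the target may leave those arms alone, even though lowering the better arms may raise their estimates.

**Corollary 2.** Suppose the adversary knows $\mathcal A$ and a positive $\epsilon\le\min\{1,\epsilon^*\}$, but not $\theta^*$. It can attack LinUCB with $\alpha_t\ge\sqrt\lambda$ from the first round. With high probability, $N(T)$ and $C(T)$ are polynomial in $d$, $\alpha$, $\gamma_T$, $\log T$, $1/\epsilon$ and $1/\|\tilde x\|$.

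*Proof.* As in the first stage of Wang et al., report $x_t^\top\theta_0$, where $\theta_0$ maximizes the target's gap over the unit ball. This gap is at least $\epsilon$. Since $\|\hat\theta_t-\theta_0\|_{A_t}\le\sqrt\lambda$, a non-target pull requires $2\alpha\|x_t\|_{A_t^{-1}}\ge\epsilon$. By the elliptical bound, there are at most $s_0=8d\alpha^2\log(1+T)/\epsilon^2$ such pulls.

At the target's $n_0$-th pull, restore its reported reward sum to the true sum. Later estimates are then as if the target had never been touched. From this point on, report $-2$ for the other arms and apply Theorem 2. The cost is $O((1+R)(n_0+N^*+\log(1/\delta)))$, by the argument for (3). ∎

## 5 The Value of Secret Context Vectors

So far, the blind adversary has been given at least one pull of the target. In a fixed environment, it can eventually do without this help.

**Theorem 3.** Assume (1), and let the learner have no initialization.

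(a) Suppose $\mu>0$ and Algorithm 1 is run against LinTS. Then $\tau$ is almost surely finite, and its law depends only on $\mathcal A$, $\tilde x$ and $\lambda$. Theorem 1 therefore gives polylogarithmic cost.

(b) Suppose LinUCB uses $\alpha_t=\Theta(\sqrt{\log t})$. For any sign of $\mu$, one blind attack achieves $N(T)+C(T)=O(\log T)$ almost surely.

The proof is in Appendix B. Part (b) is an exhaustive search with an enormous random constant. The next result shows that an exponential dependence cannot be avoided.

**Theorem 4.** For $d\ge64$, there is a distribution over environments with $2d+1$ arms and $\epsilon^*\ge1/d$ that has the following property. Under any blind adversary, with any budget, LinUCB and LinTS without initialization pull the target within $T$ rounds with probability at most $Te^{-d/18}$. If the first round is instead given to the target, Algorithm 1 succeeds at a cost polynomial in $d$, $\alpha$ and $\log T$.

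*Proof.* Take the arms $\pm e_1,\dots,\pm e_d$ and $\tilde x=2\sigma/d$, where $\sigma_1=1$ and the other $\sigma_i$ are independent uniform signs. Let $\theta^*=e_1$, with Gaussian noise. Then $\mu=2/d$, and $\tilde\theta=\sigma/d$ shows that $\epsilon^*\ge1/d$. Corollary 1 applies with $z^*=\sigma/2$ and $\epsilon=1/2$, which proves the last claim.

For the first claim, break ties by label and consider the run in which the target is unavailable. It is independent of $\sigma$, and it agrees with the real run until the target's first pull. Its matrices $A_t$ are diagonal.

For LinUCB, let $L>0$ be the largest index in round $t$ of this run. Then $v=\hat\theta_t/L\in[-1,1]^d$, and the target's confidence width is at most $2L/\sqrt d\le L/4$. For LinTS, put $v=\theta_t'/\|\theta_t'\|_\infty$.

In both cases, a first pull in round $t$ requires $\tilde x^\top v\ge3/4$. This implies $\sum_{i\ge2}\sigma_iv_i\ge d/3$, which has probability at most $e^{-d/18}$ by Hoeffding's inequality. A union bound over $t$ finishes the proof. ∎

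Finally, some restriction on the learner is necessary.

**Proposition 1.** There are a distribution over three-armed environments with $\epsilon^*>0$ and $\mu>0$, and a no-regret learner that pulls every arm, with the following property. Under any blind attack of cost $o(T)$, the target is pulled more than $T/2$ times with probability $o(1)$.

*Proof.* Take the arms $e_1$, $e_2$ and $\tilde x=(1/2,s)$, with $s$ uniform on $[0.6,0.8]$. Let $\theta^*=e_1$, with Gaussian noise. The parameter $(1,1)/(1+2s)$ shows that $\epsilon^*>0$.

The learner pulls each arm $\lceil T^{2/3}\rceil$ times and obtains averages $a,b,c$. It tests whether $|a/2+sb-c|\le T^{-1/4}$. It then pulls the empirically best arm until round $T/2$, and tests whether the new average is within $T^{-1/4}$ of the old one. If a test fails, it plays $e_1$ from then on. Otherwise it keeps its arm. Without an attack, both tests pass with probability $1-o(1)$ under every parameter, so the regret is $o(T)$.

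For the attack to succeed, the target must be empirically best and both tests must pass. With cost $o(T)$, the second test forces $c=1/2+o(1)$, except with probability $o(1)$. Since $a\le c$, the first test then forces $b\ge1/4$. It thus confines $s$ to an interval of length at most $8T^{-1/4}$ determined by $(a,b,c)$. These averages are independent of $s$, so the probability is $o(1)$. ∎

## 6 Related Work

The closest work is Wang et al. (2022), from which we take the model and condition (1). Theorem 1(ii) follows the idea of their necessity proof, and Corollary 2 reuses their first stage and compensation step. Balasubramanian et al. (2024) study known and unknown environments in combinatorial bandits. Aguilar Escamilla et al. (2026) treat linear MDPs; their black-box attack takes the features as input and costs $\tilde O(T^{3/4})$.

Suppressing non-target arms is a standard attack when arms are estimated separately (Jun et al., 2018; Liu and Shroff, 2019; Garcelon et al., 2020). Xu et al. (2021) combine zeroing with promotion of the target in context-free bandits. Bogunovic et al. (2021) use suppression as an experimental attack on linear bandits. Our contribution is the proof that such attacks work under a shared parameter.

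Our forged rewards form a misspecified bandit. Positive results for LinUCB in that setting assume errors that are small relative to the gaps (Liu et al., 2023), or that every weighted least-squares fit ranks the best arm first (Banerjee and Gopalan, 2023). Lemma 2(a) needs neither assumption. Banerjee and Gopalan also use the convex-hull property behind Lemma 1. Testing rewards for linearity appears in Ghosh et al. (2017).

Inequality (5) is standard in online regression, and Lemma 2(b) adapts the analysis of the second-order perceptron (Cesa-Bianchi et al., 2005). The potential in Lemma 2(a) is a Moreau envelope, a tool that Davis and Drusvyatskiy (2019) use for subgradient methods. Here its metric is generated by the learner and may degenerate, which is why rarely pulled arms are treated separately.

## 7 Conclusion

Against LinUCB and linear Thompson sampling, hiding the context vectors can delay an attack but does not change which targets of positive mean can be forced. One pull of the target is enough for a fixed attack to succeed whenever an informed one could. Lasting protection from secrecy needs a different learner, such as one that checks its rewards against the hidden geometry.

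Two questions remain open. We do not know whether the exponential constant in Lemma 2(a) is necessary. We also do not know whether one pull can replace the exposure in Theorem 2 when the target's mean is negative.

## Appendix A. Details on Arbitrary Suppression

*Proof of Theorem 2.* Set $H=\{z:\tilde x^\top z=\mu\}$ and $\ell=\mu-\frac12\min\{\epsilon,\Delta\}$. Let $N^*=O(W)$ be the bound of Lemma 2(a) for $z^*=\tilde\theta$, margins $\epsilon/2$ and $\Delta/2$, and $\beta=2\sqrt W$.

Consider a round $t>t_0$ preceded by at most $N^*$ non-target pulls. Let $L$ be the ridge loss of those pulls with labels $y_s$, and let $v_t$ minimize $L$ on $H$. Let $\bar\theta_t$ be the unconstrained minimizer of
$$F(\theta)=L(\theta)+n_t(\tilde x^\top\theta-\mu)^2.$$
This is the learner's estimate with the noise removed. Applying (2) to the reported noise gives $\|\theta'_t-\bar\theta_t\|_{A_t}\le\sqrt W$.

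Put $b=\tilde x^\top\bar\theta_t-\mu$, and let $u_t$, $M_t$ and $Q_t$ be as in (9). Since $F=L$ on $H$, the vector $v_t$ is the $A_t$-projection of $\bar\theta_t$ onto $H$. Thus $v_t=\bar\theta_t-bu_t$. Moreover,
$$n_0b^2\le F(\tilde\theta)\le(\lambda+N^*)(\|\tilde\theta\|+Y)^2,\qquad Q_t\le\frac{\lambda+N^*}{\|\tilde x\|^2}.$$
For $n_0\ge KW$ with $K$ large, these bounds imply
$$\|\theta_t'-v_t\|_{M_t}\le\sqrt W+|b|\sqrt{Q_t}\le\beta,\qquad \tilde x^\top\theta_t'\ge\mu-|b|-\sqrt{W/n_0}\ge\ell. \tag{11}$$
A non-target pull therefore satisfies (4), with $z'=\theta'_t$ and constrained estimate $v_t$. Lemma 2 rules out $\lfloor N^*\rfloor+1$ such pulls.

For the last claim, take $\ell=\mu-\epsilon/2$. Apply Lemma 2(b) with margins $\epsilon/2$ and $\ell+2\in[1/2,3]$. Its hypothesis holds because $0\le x^\top\tilde\theta+2\le(\ell+2)-\epsilon/2$. This gives the stated $N^*$, and the stated lower bound on $n_0$ again implies (11). ∎

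## Appendix B. Details on Attacks without a Free Pull

*Proof of Theorem 3(a).* Until round $\tau$, the run agrees with one in which all rewards are zero. In that run $\theta_t'=\nu_tA_t^{-1/2}g_t$, with $g_t$ standard Gaussian. So the actions do not depend on $\nu_t$ or $T$.

Let $\omega_t=\max_x\|x\|_{A_t^{-1}}$, which is nonincreasing. Given the past, an arm attaining $\omega_t$ has sampled value at least $\nu_t\omega_t$ with probability above $0.15$. Also $\|g_t\|^2\le20d$ with probability at least $0.95$. When both events occur, $\|x_t\|_{A_t^{-1}}\ge\omega_t/\sqrt{20d}$. Call such a round *wide*.

By the martingale strong law, almost surely at least $t/20$ of the first $t$ rounds are wide, for all large $t$. Some arm is pulled in at least $t/(20k)$ of them. Considering the last of these pulls gives
$$\omega_t^2\le\frac{20d}{t/(20k)-1}.$$
Since the arms span $\mathbb R^d$, the condition number of $A_t$ is eventually bounded.

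By (1), the target is uniquely optimal on a nonempty open cone. A centered Gaussian with bounded condition number gives this cone a probability bounded away from zero. Lévy's conditional Borel–Cantelli lemma shows that the target is pulled almost surely. ∎

*Proof of Theorem 3(b).* List the rational vectors indexed by the non-target labels as $y^{(1)},y^{(2)},\dots$. Arrange that each occurs infinitely often and that $\|y^{(j)}\|_\infty\le j$.

The adversary never changes the target's rewards. In stage $j$, which begins in round $t_j$, it reports $y^{(j)}$ on the other arms. The stage ends in the first round $t$ at which it contains more than $D_j\log(t+2)$ non-target pulls, where $D_j=\exp(j^3t_j)$. If some stage never ends, then $N(T)=O(\log T)$, and (3) bounds the cost almost surely.

Suppose that every stage ends. Let $B$ be the constant of Lemma 1 for $\mathcal A$, $H=\mathbb R^d$ and $Y=1$. Choose a large $j$ such that $|y_x^{(j)}-x^\top\tilde\theta|\le\epsilon/(4B)$ for all $x\in\mathcal X$. During stage $j$, split $\hat\theta_t-\tilde\theta$ into two parts.

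- The first part comes from the errors $y_x^{(j)}-x^\top\tilde\theta$ of this stage. By Lemma 1 and scaling, its Euclidean norm is at most $\epsilon/4$.
- The second part comes from regularization, earlier stages and the target's noise. By the law of the iterated logarithm, its $A_t$-norm is almost surely at most
$$\sqrt\lambda\|\tilde\theta\|+(j+\|\tilde\theta\|)\sqrt{t_j}+O(\sqrt{\log\log t}).$$

For large $j$ and all $t\ge D_j/2$, the last expression is at most $\alpha_t$. In these rounds,
$$U_t(\tilde x)\ge\mu-\epsilon/4,\qquad U_t(x)\le\mu-3\epsilon/4+2\alpha_t\|x\|_{A_t^{-1}}\quad(x\in\mathcal X).$$
A non-target arm can then be chosen only if it has been pulled at most $16\alpha_t^2/\epsilon^2$ times. By any round $t$, the stage therefore contains at most $D_j/2+O(k+k\log(t+2)/\epsilon^2)$ non-target pulls. For large $j$ this is less than $D_j\log(t+2)$. So the stage never ends, a contradiction. ∎
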